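\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}
\title[Gauss-Newton without a rank condition]{Global convergence of Gauss-Newton algorithms for low-rank matrix optimization without a rank condition}
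\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Tran-Dinh proved that a linesearch Gauss-Newton (GN) method for factorized low-rank optimization has stationary limit points, provided that the factors stay bounded and their singular values stay away from zero. We show that the second hypothesis cannot be dropped for his search direction, whatever linesearch is used. We then remove it by taking the minimum-norm solution of the same unregularized GN subproblem and giving up backtracking when the step becomes too short. For every smooth loss that is bounded below, convex or not, all limit points of the resulting method are stationary, and an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-3}\log(1/\varepsilon))$ iterations. The constant involves neither the singular values nor the size of the iterates. The exponent $3$ is optimal among rank-preserving step-size rules with the usual upper bound on the step. Bounded iterates converge if the loss is analytic or semialgebraic. The analysis also yields global convergence in the symmetric case, for nonsmooth semialgebraic losses, and for an ADMM-GN scheme with an arbitrary fixed penalty parameter.\par}

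\section{Introduction}
\paragraph{\textbf{Problem statement:}}
We study the factorized problem
\begin{equation}\label{eq:prob}
\min_{U\in\R^{m\times r},\,V\in\R^{n\times r}}\Phi(U,V):=f(UV^\top),\qquad f(X):=\phi(\Ac(X)-B),
\end{equation}
with a linear map $\Ac:\R^{m\times n}\to\R^l$, data $B\in\R^l$, a loss $\phi:\R^l\to\R$, and $r\le\min\{m,n\}$. Matrix completion, matrix sensing and robust low-rank recovery are instances. The Gauss-Newton (GN) method of Tran-Dinh \cite{TD} linearizes $UV^\top$ and moves both factors along a solution of
\begin{equation}\label{eq:sub}
\min_{D_U,D_V}\norm{UD_V^\top+D_UV^\top+G}_F^2,
\end{equation}
where $G=\nabla f(UV^\top)$. His main theorem \cite[Theorem 3.1]{TD} states that $\nabla\Phi(U_k,V_k)\to0$ if $\phi$ is smooth and convex, the iterates are bounded, and the factors have rank $r$ with
\begin{equation}\label{eq:rank}
\inf_k\min\{\sigma_{\min}(U_k),\sigma_{\min}(V_k)\}>0.
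\end{equation}
Condition \eqref{eq:rank} concerns the trajectory rather than the data, and it excludes all rank-deficient limit points. Our goal is a global theory without it.

\medskip
\paragraph{\textbf{Related work:}}
The method of \cite{TD} extends a symmetric scheme of Liu, Wen and Zhang \cite{LWZ}. Minimum-norm GN directions go back to Ben-Israel \cite{BI}, and were applied to low-rank recovery by Zilber and Nadler \cite{ZN}. The guarantees for unregularized GN-type and scaled methods in \cite{CLY,DJ,TMC,WCXY,ZN} are local or rest on a recovery model. When the Jacobian degenerates, linesearch Newton methods can stall at nonstationary points \cite{BMN,Powell}, and the GN subgradient method of \cite{DJ} has been observed to diverge under overparameterization \cite{DJL}. The usual remedy is to regularize the subproblem \cite{DJL,YG,ZFZ}.

Other work avoids \eqref{eq:rank} by abandoning the GN step. Updating one factor at a time gives convergence for analytic objectives \cite{SU} and an $O(\varepsilon^{-2})$ bound \cite{OUV}, but does not apply to the symmetric model $UU^\top$. Second-order or rank-changing steps give the stronger property of Bouligand stationarity \cite{LKB,OA,OGA}. The fixed-penalty ADMM results in \cite[Theorem 4.1]{TD} and \cite{AGV} need a smooth loss and a large penalty.

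\medskip
\paragraph{\textbf{Motivation:}}
A GN step changes $X=UV^\top$ by a projected gradient term plus a quadratic term that can be as large as $1/\sigma_{\min}(X)$. An Armijo rule suppresses the quadratic term, and its steps may then be summable. For the minimum-norm direction, however, this term is almost orthogonal to the dominant part of $X$, and it pushes the small singular values up. If it is tolerated, the steps stay long on average.

\medskip
\paragraph{\textbf{Contribution:}}
We prove the following results.
\begin{itemize}
\item[(a)] Without \eqref{eq:rank}, the direction of \cite{TD} fails under every linesearch, and the minimum-norm direction fails under the Armijo rule (Proposition \ref{pr:fail}).
\item[(b)] With a clipped step, the minimum-norm GN method converges globally, without \eqref{eq:rank}, convexity or bounded iterates. Its complexity is $O(\varepsilon^{-3}\log(1/\varepsilon))$. Bounded iterates converge for analytic or semialgebraic losses. Under \eqref{eq:rank} it eventually becomes a linesearch method (Theorem \ref{th:main}).
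\item[(c)] Every rank-preserving step-size rule with values in $[0,2/L]$, where $L$ is the smoothness constant, needs $\Omega(\varepsilon^{-3})$ iterations in the worst case (Theorem \ref{th:lower}).
\item[(d)] A clipped ADMM-GN scheme converges for every fixed penalty. This includes nonsmooth losses such as the $\ell_1$-norm, for which \cite[Section 6.6]{TD} has no guarantee. The clipped GN subgradient method also converges globally (Theorems \ref{th:admm} and \ref{th:nonsmooth}).
\end{itemize}
To our knowledge, these are the first global guarantees for unregularized GN steps on \eqref{eq:prob} with a general loss that allow the factors to degenerate. Stationarity is meant as in \cite{TD}; we do not claim Bouligand stationarity. By (c), the gap to the $O(\varepsilon^{-2})$ bound of one-factor methods is a property of the GN step and not of our analysis.

\medskip
\paragraph{\textbf{Paper outline:}}
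Section \ref{sec:notation} introduces the stationarity measure. Section \ref{sec:gn} contains the method, the main theorem and the lower bound. Section \ref{sec:admm} treats ADMM and nonsmooth losses, and Section \ref{sec:sym} the symmetric model. Proofs are collected in the appendix.

\section{Basic notation and optimality condition}\label{sec:notation}
\subsection{Basic notation and concepts}
We write $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_*$ for the Frobenius, spectral and nuclear norms, $\norm\Ac$ for the operator norm, and $\sigma_{\min}$ for the smallest positive singular value. Let $P_U:=UU^\dagger$ and $P_U^\perp:=I-P_U$. The set of $m\times n$ matrices of rank at most $r$ is $\Mc$. For $X\in\Mc$,
\[
\Pc_XG:=G-P_X^\perp GP_{X^\top}^\perp
\]
is the orthogonal projection onto the tangent space at $X$ to the matrices of the same rank. Its values have rank at most $2r$. Setting the singular values of $X$ in $[0,\ell]$ to zero gives $X^{>\ell}$. A factorization $X=UV^\top$ is \emph{balanced} if $U^\top U=V^\top V$; then $UU^\top=(XX^\top)^{1/2}$ and $VV^\top=(X^\top X)^{1/2}$.

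\subsection{Optimality condition and basic assumptions}
Except in Theorem \ref{th:nonsmooth}, we assume the following.
\begin{assumption}\label{as}
The gradient of $f$ is $L$-Lipschitz on $\R^{m\times n}$, with $L>0$.
\end{assumption}
Define
\[
\gamma(X):=\norm{\Pc_X\nabla f(X)},\qquad \chi(X):=\inf_{Y\in\Mc}\{\gamma(Y)+L\norm{X-Y}\}.
\]
The function $\gamma$ can jump where the rank drops, while $\chi$ is $L$-Lipschitz and $\chi\le\gamma$. For balanced factors of $X$ and $G=\nabla f(X)$,
\begin{equation}\label{eq:gradPhi}
\norm{\nabla\Phi(U,V)}^2=\ip{G,(XX^\top)^{1/2}G+G(X^\top X)^{1/2}}\le2\norm X_2\,\gamma(X)^2.
\end{equation}
The middle expression is continuous in $X$ and vanishes exactly when $\gamma(X)=0$. Hence
\[
\chi(X)=0\iff\gamma(X)=0\iff\nabla\Phi(U,V)=0.
\]
We call such an $X$ \emph{stationary}, and we call $X$ \emph{$\varepsilon$-stationary} if $\chi(X)\le\varepsilon$.

\section{Clipped Gauss-Newton method}\label{sec:gn}
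\subsection{Computing the minimum-norm direction}
Problem \eqref{eq:sub} has many solutions. Up to a factor $1/L$, which we absorb in the step-size, the one used in \cite{TD} is
\begin{equation}\label{eq:olddir}
D_U=-(I-\tfrac12P_U)G(V^\dagger)^\top,\qquad D_V=-(I-\tfrac12P_V)G^\top(U^\dagger)^\top.
\end{equation}
We use the one of least norm, at balanced factors.

\begin{lemma}\label{le:dir}
Let $X=UV^\top\ne0$ be balanced and let $G\in\R^{m\times n}$. Let $S$ be the solution of $UU^\top S+SVV^\top=\Pc_XG$ with $\Pc_XS=S$. The minimum-norm solution of \eqref{eq:sub} is $(D_U,D_V)=-(SV,S^\top U)$. With $N:=D_UD_V^\top=SX^\top S$,
\begin{equation}\label{eq:step}
X(\alpha):=(U+\alpha D_U)(V+\alpha D_V)^\top=X-\alpha\Pc_XG+\alpha^2N,
\end{equation}
and $\norm N\le\norm{\Pc_XG}^2/(2\sigma_{\min}(X))$. If $U^\top U=\Sigma=\diag(\sigma_i)\succ0$, then
\[
D_U=-P_U^\perp GV\Sigma^{-1}-U\Sigma^{-1}K,\qquad D_V=-P_V^\perp G^\top U\Sigma^{-1}-V\Sigma^{-1}K^\top,
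\]
where $K_{ij}:=(U^\top GV)_{ij}/(\sigma_i+\sigma_j)$.
\end{lemma}
At $X=0$ the direction is zero and \eqref{eq:step} still holds. The next result shows that neither a new step-size nor the new direction suffices alone.

\begin{proposition}\label{pr:fail}
Let $m=n=r=2$ and $f(X)=\frac12\norm{X-B}^2$ with $B=\diag(1,-1)$. Consider full-rank iterates generated with step-sizes $\alpha_k\in[0,1]$.
\begin{itemize}
\item[(a)] If $U_0=V_0$ and $U_0U_0^\top$ is not diagonal, then along \eqref{eq:olddir} the norm $\norm{\nabla\Phi(U_k,V_k)}$ has a positive lower bound that depends only on $U_0$.
\item[(b)] For each $c\in(0,1)$ there is a starting point from which the minimum-norm direction, with any steps satisfying $f(X_{k+1})\le f(X_k)-c\alpha_k\gamma(X_k)^2$, gives $\inf_k\norm{\nabla\Phi(U_k,V_k)}>0$. Backtracking produces an infinite sequence of this kind.
\end{itemize}
\end{proposition}

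\subsection{The clipped Gauss-Newton scheme}
Given $\delta>0$ and a positive $\Gamma\ge\norm G$, a \emph{clipped step} is $X_+:=X(\alpha)$ for any $\alpha>0$ such that
\begin{equation}\label{eq:clip}
\delta/2\le\alpha\Gamma+\alpha^2\norm N\le\delta.
\end{equation}
Thus $\norm{X_+-X}\le\delta$. The objective may increase, and $\alpha$ may be arbitrarily small. Short steps, however, raise the potential
\[
\Psi(X):=\sum_i\min\{\sigma_i(X),\delta\},
\]
which lies in $[0,r\delta]$ on $\Mc$.

\begin{lemma}\label{le:count}
For every $\ell>0$, $\norm{\Pc_{X^{>\ell}}N}\le\sqrt2\norm G^2/\ell$. Every clipped step satisfies
\begin{equation}\label{eq:count}
\Psi(X_+)\ge\Psi(X)+\delta/2-8r\alpha\Gamma.
\end{equation}
\end{lemma}

To measure descent, we filter out the small singular values. Fix $\omega\in(0,1]$; the choice $\omega=1$ suffices in this section. For a tolerance $\eta\in(0,\Gamma]$, put
\begin{equation}\label{eq:par}
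\theta:=\frac{\eta}{20L\sqrt r},\quad \kappa:=\Big(\frac{\eta}{40\sqrt r\,\Gamma}\Big)^4,\quad \tau:=\frac{\theta}{2\log(1/\kappa)},\quad \delta:=\frac{\omega\tau}{100},\quad \mu:=\frac{\eta^2}{120r\Gamma}.
\end{equation}
Let $t_\eta(X):=\norm{\Pc_{X^{>\theta}}\nabla f(X)}\le\gamma(X)$. Taking $Y=X^{>\theta}$ in the definition of $\chi$ gives
\begin{equation}\label{eq:test}
\chi(X)\le t_\eta(X)+\eta/10.
\end{equation}
Our Lyapunov function, which the algorithm never evaluates, is
\[
\Vc(X):=f(h(X))-\mu\Psi(X),\qquad h(y):=\tau\operatorname{arsinh}\big(\kappa\sinh(y/\tau)\big),
\]
where $h$ acts on the singular values of $X$.

\begin{lemma}\label{le:descent}
Let $X\in\Mc$ and $G$ satisfy
\[
t_\eta(X)>\eta,\qquad\norm{\nabla f(X)}+\eta\le\Gamma,\qquad\norm{G-\nabla f(X)}\le\eta/40.
\]
For a clipped step, set $d:=\Vc(X)-\Vc(X_+)$, $H:=h(X)$ and $H_+:=h(X_+)$. There is $s\ge\eta/3$ such that
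\begin{equation}\label{eq:descent}
d\ge\mu\delta/4,\qquad s\norm{H_+-H}\le8d,\qquad\chi(H)\le3s,
\end{equation}
and $\norm{\nabla\Phi}\le3\norm X_2^{1/2}s$ at balanced factors of $H$. For $Y\in\{X,X_+\}$,
\begin{equation}\label{eq:close}
\norm{Y-h(Y)}\le\frac{\eta}{40L},\qquad|\Vc(Y)-f(Y)|\le\frac{\eta\Gamma}{30L}.
\end{equation}
\end{lemma}

\subsection{The algorithm and its global convergence}
Algorithm \ref{alg} proceeds in \emph{stages}, during which $(\eta,\Gamma)$ is constant. Each stage takes linesearch steps until backtracking first fails, and clipped steps afterwards.

\begin{algorithm}[ht]\caption{(\textit{Clipped Gauss-Newton algorithm})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Take $X_0\in\Mc$, $\eta:=\norm{\nabla f(X_0)}$, $\Gamma:=2\eta$. Switch the linesearch on.
\FOR{$k=0,1,\dots$}
\STATE If $\gamma(X_k)=0$, then stop.
\STATE While $t_\eta(X_k)\le\eta$, halve $\eta$. While $\norm{\nabla f(X_k)}+\eta>\Gamma$, double $\Gamma$. If either has changed, switch the linesearch on. Define $\delta$ by \eqref{eq:par}.
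\STATE \textit{GN direction:} Balance $X_k=U_kV_k^\top$ and apply Lemma \ref{le:dir} with $G_k:=\nabla f(X_k)$.
\STATE \textit{Linesearch:} If it is on, let $\alpha_k$ be the largest $\alpha=2^{-i}/L\ge\delta/\Gamma$, $i\ge0$, with
\[
f(X_k(\alpha))\le f(X_k)-\tfrac14\alpha\gamma(X_k)^2\quad\text{and}\quad\alpha\norm{N_k}\le\gamma(X_k).
\]
If there is none, switch the linesearch off.
\STATE \textit{Clipping:} If the linesearch is off, choose $\alpha_k$ by \eqref{eq:clip}.
\STATE Set $X_{k+1}:=X_k(\alpha_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The halving loop is finite, because $t_\eta(X_k)=\gamma(X_k)>0$ for small $\eta$.

\medskip
\paragraph{\textbf{Per-iteration complexity:}}
Besides evaluations of $f$ and of $G_kV_k$, $G_k^\top U_k$ and $\norm{G_k}$, the linear algebra costs $O((m+n)r^2)$. Balancing takes two thin QR factorizations and an $r\times r$ SVD, as in \cite{OUV}.

\medskip
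\paragraph{\textbf{Global convergence:}}
We now state the main result, leaving aside finite termination at a stationary point.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold and let $\{X_k\}$ be generated by Algorithm \ref{alg}. Suppose that $f$ is bounded below on $\R^{m\times n}$ or that $\{X_k\}$ is bounded.
\begin{itemize}
\item[(a)] $\chi(X_k)\to0$, and $f(X_k)$ has a finite limit $f_\infty$. Every limit point of $\{X_k\}$ is stationary. If $\{X_k\}$ is bounded, then $\nabla\Phi(U_k,V_k)\to0$.
\item[(b)] If $\Delta:=f(X_0)-\inf f<\infty$, then for every $\varepsilon>0$ some $X_k$ is $\varepsilon$-stationary with
\[
k\le C\omega^{-1}\nu^3\log(2+\nu),\qquad\nu:=\sqrt{rL\Delta}/\varepsilon,
\]
where $C$ is an absolute constant.
\item[(c)] If $\{X_k\}$ is bounded and $\phi$ is real analytic or semialgebraic, then $\{X_k\}$ converges.
\item[(d)] If \eqref{eq:rank} holds, then only finitely many steps are clipped and $\sum_k\gamma(X_k)^2<\infty$. If also $f(X_k)-f_\infty=O(\gamma(X_k)^2)$, then $\{X_k\}$ converges R-linearly.
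\end{itemize}
\end{theorem}

\begin{remark}\label{re:free}
The proofs of (a)--(c) allow the linesearch to be switched off at any time, and allow $\norm{G_k-\nabla f(X_k)}\le\eta/40$ in clipped steps. Full-rank factors lose rank for only finitely many $\alpha$, whereas \eqref{eq:clip} defines an interval. So the method can always be run with full-rank factors, and (a)--(c) remain valid.
\end{remark}

\subsection{A matching lower bound}
The following theorem and Remark \ref{re:free} determine the worst-case dependence on $\varepsilon$ of rank-preserving GN methods under Assumption \ref{as}, up to the logarithm.

\begin{theorem}\label{th:lower}
There is $c>0$ with the following property. For $m=n=r=2$ and every sufficiently small $\varepsilon>0$, there are an analytic $f$ with $L=2$ and a starting point with $\Delta\le7$ such that every full-rank sequence generated by \eqref{eq:step} or \eqref{eq:olddir}, with $G_k=\nabla f(X_k)$ and arbitrary $\alpha_k\in[0,2/L]$, satisfies $\chi(X_k)>\varepsilon$ for all $k\le c\varepsilon^{-3}$.
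\end{theorem}

\section{ADMM-Gauss-Newton algorithm and nonsmooth losses}\label{sec:admm}
\subsection{The ADMM scheme and its global convergence}
Let $\phi$ be convex, let $\rho>0$, and write $R_k:=\Ac(X_k)-B$. Inserting our step into the ADMM-GN scheme of \cite[Section 4, Option 1]{TD} gives
\begin{equation}\label{eq:admm}
\left\{\begin{array}{l}
G_k:=\Ac^*\big(\Lambda_k+\rho(R_k-W_k)\big),\\[2pt]
X_{k+1}:=\text{a clipped step from $X_k$ with $G=G_k$},\\[2pt]
W_{k+1}:=\arg\min_W\big\{\phi(W)+\frac\rho2\norm{W-R_{k+1}-\Lambda_k/\rho}^2\big\},\\[2pt]
\Lambda_{k+1}:=\Lambda_k+\rho(R_{k+1}-W_{k+1}).
\end{array}\right.
\end{equation}
It needs neither \eqref{eq:rank} nor a lower bound on $\rho$.

\begin{theorem}\label{th:admm}
Let $\phi$ be convex with $L_\phi$-Lipschitz gradient. Put $L:=L_\phi\norm\Ac^2$ and $\omega:=\min\{1,\rho/L_\phi\}$. Run \eqref{eq:admm} with the stages of Algorithm \ref{alg}, resetting $(W_k,\Lambda_k):=(R_k,\nabla\phi(R_k))$ when a stage begins. If $f$ is bounded below or $\{X_k\}$ is bounded, then Theorem \ref{th:main}\,(a)--(c) hold.
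\end{theorem}

\subsection{Nonsmooth losses}
For Lipschitz $f$, let $\partial f$ be the Clarke subdifferential. We call $X$ stationary if $\Pc_XG=0$ for some $G\in\partial f(X)$. At balanced factors this means $U^\top G=0$ and $GV=0$.

\begin{theorem}\label{th:nonsmooth}
Let $\phi$ be $M$-Lipschitz, semialgebraic and bounded below. Fix $\Gamma>3M\norm\Ac$ and $\delta_j>0$ with $\sum_j\delta_j=\infty$ and $\sum_j\delta_j^2<\infty$. At iteration $k$, take a clipped step with $\delta=\delta_{\lfloor k/(4r)\rfloor}$, where either
\begin{itemize}
\item[(i)] $G_k\in\partial f(X_k)$ for all $k$, or
\item[(ii)] $\phi$ is convex and $G_k$ is given by \eqref{eq:admm}, with any $\rho>0$ and $(W_0,\Lambda_0)=(R_0,0)$.
\end{itemize}
If $\{X_k\}$ is bounded, then $f(X_k)$ converges and every limit point of $\{X_k\}$ is stationary.
\end{theorem}

\section{Symmetric low-rank matrix optimization}\label{sec:sym}
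Let $m=n$ and consider $\min_Uf(UU^\top)$. Replacing $\Ac(X)$ by $\Ac((X+X^\top)/2)$ leaves this problem unchanged and makes every $G_k$ symmetric. We make this replacement.

\begin{corollary}\label{co:sym}
If $X_0=U_0U_0^\top$, then all the above methods can be run with $U_k=V_k$. Hence Theorems \ref{th:main}, \ref{th:admm} and \ref{th:nonsmooth} hold for the symmetric problem. If moreover $\phi$ is convex, $r=n$, and a full-rank run of Algorithm \ref{alg} converges, then its limit minimizes $f$ over the positive semidefinite cone, even when the limit is singular.
\end{corollary}

For the example of Proposition \ref{pr:fail}, the iterates are bounded by \eqref{eq:sum} below. So every full-rank symmetric run converges to $\diag(1,0)$, the solution of the symmetric problem.

\section{Conclusions}
Unregularized GN steps for low-rank optimization can be globalized with no control on the small singular values. It suffices to take the minimum-norm direction at balanced factors and to accept a bounded quadratic term. The worst-case complexity is then $\varepsilon^{-3}$ up to a logarithm. We do not know whether the logarithm is needed. The function in our lower bound is nonconvex, so a better exponent for convex losses is not excluded. The full-step nonsmooth ADMM used in the experiments of \cite{TD} is not covered. Our constants are not optimized, and we make no claim about numerical performance.

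\appendix
\section{The proof of technical results}
\subsection{The proof of Lemma \ref{le:dir}: Minimum-norm direction}
Let $J(D_U,D_V):=UD_V^\top+D_UV^\top$. Then $J^*S=(SV,S^\top U)$ and $JJ^*S=UU^\top S+SVV^\top$. In singular bases of $X$, the operator $JJ^*$ multiplies the $(i,j)$ entry by $\sigma_i+\sigma_j$, with $\sigma_i=0$ beyond the rank. Hence $JJ^\dagger=\Pc_X$, $S=(JJ^*)^\dagger G$, and the minimum-norm solution is $-J^*S$. This gives \eqref{eq:step}, and
\[
2\norm N\le\norm{D_U}^2+\norm{D_V}^2=\ip{G,(JJ^*)^\dagger G}\le\norm{\Pc_XG}^2/\sigma_{\min}(X).
\]
Multiplying the equation for $S$ by $V$ on the right and by $U^\top$ or $P_U^\perp$ on the left gives $U^\top SV=K$ and $P_U^\perp SV\Sigma=P_U^\perp GV$. These determine $D_U$, and $D_V$ is obtained in the same way. \Eproof

\medskip
We record a special case. If $X=\diag(x,y)\succ0$ and $G=\diag(p,q)$, then
\begin{equation}\label{eq:diag}
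X(\alpha)=\diag\Big(x\big(1-\tfrac{\alpha p}{2x}\big)^2,\ y\big(1-\tfrac{\alpha q}{2y}\big)^2\Big).
\end{equation}
Direction \eqref{eq:olddir} with $U=V$ gives the same point.

\subsection{The proof of Proposition \ref{pr:fail}: Failure of linesearch}
(a) Write $U_0^{-1}BU_0^{-\top}=Q\diag(u_0^{-2},-v_0^{-2})Q^\top$ with $Q$ orthogonal and $u_0,v_0>0$. Let $T:=U_0Q\diag(u_0^{-1},v_0^{-1})$, so that $B=TBT^\top$. The iteration keeps $V_k=U_k$ and reads
\[
U_{k+1}=U_k+\tfrac{\alpha_k}2(BU_k^{-\top}-U_k).
\]
By induction, $U_k=T\diag(u_k,v_k)Q^\top$ with
\[
u_{k+1}=u_k+\tfrac{\alpha_k}2(u_k^{-1}-u_k)\ge\min\{u_k,1\}.
\]
The first column of $T$ is an eigenvector of $X_0B^{-1}$. Since $X_0$ is not diagonal, $T_{21}\neq0$. Finally,
\[
e_2^\top(X_k-B)U_kU_k^\top e_2=(X_k^2)_{22}+(X_k)_{22}\ge\norm{U_k^\top e_2}^2.
\]
Therefore $\norm{\nabla_U\Phi}=\norm{(X_k-B)U_k}\ge\norm{U_k^\top e_2}\ge|T_{21}|\min\{u_0,1\}$.

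(b) Take $X_0=\diag(1+p_0,y_0)$ with $p_0=\sqrt{c/2}$ and $0<y_0\le p_0^2/8$. In \eqref{eq:diag} we have $p=x-1$ and $q=1+y$, so $0\le(1-\alpha)p\le p_+\le p$. Convexity of $f$ and the Armijo condition give
\[
-\alpha p^2+q(y_+-y)\le f(X_+)-f(X)\le-c\alpha\le-2\alpha p^2.
\]
Thus $y$ is nonincreasing, $q\le2$, and $p^2-p_+^2\le2\alpha p^2\le4(y-y_+)$. Summing yields $\norm{\nabla\Phi}^2\ge p_k^2\ge p_0^2/2$.

Backtracking terminates at each full-rank iterate, because the directional derivative is $-\gamma(X_k)^2<0$. For each finite list of trial steps, $y_k$ is a nonconstant rational function of $y_0$. Excluding countably many $y_0$ therefore ensures that $y_k>0$ for all $k$. \Eproof

\subsection{The proof of Lemma \ref{le:count}: The quadratic term}\label{ap:count}
For $A\in\R^{m\times n}$ let $\hat A:=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. The eigenvalues $\lambda_i$ of $\hat X$ are the numbers $\pm\sigma_j(X)$ and zeros. Let $[A]$ be the symmetric matrix of $\hat A/\sqrt2$ in an orthonormal eigenbasis of $\hat X$. The map $A\mapsto[A]$ is an isometry, and $\Pc_{X^{>\ell}}$ retains exactly the entries with $\max\{|\lambda_i|,|\lambda_j|\}>\ell$.

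We have $|\hat X|=\diag(UU^\top,VV^\top)$. Hence $[S]_{ij}=[G]_{ij}/(|\lambda_i|+|\lambda_j|)$ whenever the denominator is positive. Since $\hat N=\hat S\hat X\hat S$,
\[
[N]_{ij}=\sqrt2\sum_{p:\lambda_p\ne0}\frac{\lambda_p[G]_{ip}[G]_{pj}}{(|\lambda_i|+|\lambda_p|)(|\lambda_p|+|\lambda_j|)}.
\]
Let $g_i$ be the norm of row $i$ of $[G]$, so that $\sum_ig_i^2=\norm G^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:entry}
\max\{|\lambda_i|,|\lambda_j|\}\,|[N]_{ij}|\le\sqrt2\,g_ig_j,
\end{equation}
which proves the first claim.

Now take $\ell:=\alpha\Gamma$, $Y:=X^{>\ell}$ and $N':=N-\Pc_YN$. Then $\alpha^2\norm{\Pc_YN}\le\sqrt2\ell$ and
\[
X_+=Y+\alpha^2N'+F,\qquad F:=(X-Y)-\alpha\Pc_XG+\alpha^2\Pc_YN.
\]
The ranks of the three terms give $\norm F_*\le r\ell+\sqrt{2r}\,\ell+2\sqrt r\,\ell\le4.5r\ell$. Mirsky's inequality $\sum_i|\sigma_i(A)-\sigma_i(A')|\le\norm{A-A'}_*$ (see \cite{Bhatia}) shows that $\Psi$ is $1$-Lipschitz in the nuclear norm. As $Y$ and $N'$ have orthogonal row spaces and orthogonal column spaces,
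\[
\Psi(X_+)\ge\Psi(Y)+\Psi(\alpha^2N')-4.5r\ell.
\]
Here $\Psi(Y)\ge\Psi(X)-r\ell$. Since $\alpha^2\norm{N'}\le\delta$, we also have
\[
\Psi(\alpha^2N')=\alpha^2\norm{N'}_*\ge\alpha^2\norm N-\sqrt2\ell\ge\delta/2-2.5\ell.
\]
Adding these bounds proves \eqref{eq:count}. \Eproof

\subsection{The proof of Lemma \ref{le:descent}: Descent property}
We keep the notation of Appendix \ref{ap:count}. Steps 1 and 2 give a matrix version of the generalized self-concordance argument of Bach \cite{Bach}.

\emph{Step 1: the scalar filter.} The function $h$ is smooth and odd. With $z=y/\tau$,
\[
h'(y)=\frac{\kappa\cosh z}{\sqrt{1+\kappa^2\sinh^2z}}\in[\kappa,1],\qquad\frac{h''(y)}{h'(y)}=\frac{(1-\kappa^2)\tanh z}{\tau(1+\kappa^2\sinh^2z)}.
\]
So $h$ is convex on $[0,\infty)$ and $|h''|\le h'/\tau$. From $\operatorname{arsinh}(\kappa u)\ge\operatorname{arsinh}u+\log\kappa$ we get
\begin{equation}\label{eq:hclose}
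0\le y-h(y)\le\theta/2\qquad(y\ge0).
\end{equation}
Let $w(a,b)$ and $h[a,b,c]$ be the first and second divided differences of $h$. For all $a,b$,
\begin{equation}\label{eq:w}
\tfrac12w(a,0)\le w(a,b)\le h'(\max\{|a|,|b|\}).
\end{equation}
The upper bound is clear. Since $w(a,0)$ increases with $|a|$, it suffices to prove the lower bound for $a\ge|b|$. It follows from convexity if $b\ge0$, and from $w(a,b)\ge h(a)/(2a)$ if $b<0$.

Next, if $|a|\ge\max\{|b|,|c|\}$, then
\begin{equation}\label{eq:dd}
|h[a,b,c]|\le\frac{\sqrt2}\tau\sqrt{w(a,b)w(a,c)}.
\end{equation}
By symmetry and continuity, assume $a\ge b\ge c\ge-a$ and $a>c$. The Peano kernel of $h[a,b,c]$ is supported in $[c,a]$ and bounded by $1/(a-c)$. Hence $|h[a,b,c]|\le w(a,c)/\tau$. If $c\ge0$, then $w(a,c)\le w(a,b)$ by convexity. If $c<0$, then $w(a,c)\le w(a,0)\le2w(a,b)$. This proves \eqref{eq:dd}.

\emph{Step 2: a Taylor estimate.} We have $\widehat{h(X)}=h(\hat X)$. Put $w_{ij}:=w(\lambda_i,\lambda_j)$. The Daleckii--Krein formulas \cite{Bhatia} give
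\begin{align*}
\ip{A_1,A_2}_X&:=\ip{A_1,Dh(X)A_2}=\sum_{i,j}w_{ij}[A_1]_{ij}[A_2]_{ij},\\
T_X(A_1,A_2,A_3)&:=\ip{A_1,D^2h(X)(A_2,A_3)}\\
&\phantom{:}=2\sqrt2\sum_{i,j,p}h[\lambda_i,\lambda_j,\lambda_p][A_1]_{ij}[A_2]_{jp}[A_3]_{pi}.
\end{align*}
These hold at every $X\in\R^{m\times n}$, and the norm $\norm\cdot_X$ is at most $\norm\cdot$. Split the last sum according to which eigenvalue has the largest modulus. Apply \eqref{eq:dd} and $\operatorname{tr}(Q_1Q_2Q_3)\le\norm{Q_1}\norm{Q_2}\norm{Q_3}$ to each part, with entries replaced by their absolute values. This gives
\begin{multline}\label{eq:T}
|T_X(A_1,A_2,A_3)|\le\frac4\tau\big(\norm{A_1}\norm{A_2}_X\norm{A_3}_X\\+\norm{A_1}_X\norm{A_2}\norm{A_3}_X+\norm{A_1}_X\norm{A_2}_X\norm{A_3}\big).
\end{multline}
Let $\norm E\le\tau/100$ and $\norm A\le\Gamma$. For $u\in[0,1]$ set $e(u):=\norm E_{X+uE}$ and $a(u):=\norm A_{X+uE}$, and write $e=e(0)$, $a=a(0)$. Differentiating the squares and using \eqref{eq:T},
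\[
|e'(u)|\le0.06\,e(u),\qquad|a'(u)|\le4\Gamma e(u)/\tau+0.02\,a(u).
\]
By Gronwall's inequality, $e(u)\le1.07e$ and $a(u)\le1.03a+4.5\Gamma e/\tau$. Taylor's formula and \eqref{eq:T} now give
\begin{equation}\label{eq:taylor}
\begin{aligned}
\ip{A,h(X+E)-h(X)}-\ip{A,E}_X&\le\sup_u\big(2\Gamma e(u)^2/\tau+0.04\,a(u)e(u)\big)\\
&\le3\Gamma e^2/\tau+ae/20.
\end{aligned}
\end{equation}
Since the weights are at most $1$, we also have $\norm{h(X+E)-h(X)}\le1.07e$.

\emph{Step 3: the GN step in the filtered norm.} Let $s:=\norm G_X\le\Gamma$. By \eqref{eq:w}, $\sum_iw(\lambda_i,0)g_i^2\le2s^2$. For $y\ge\tau$, the bound $h''\le h'/\tau$ implies
\[
h(y)\ge h'(y)\int_0^\tau\exp(-u/\tau)\,du\ge\tau h'(y)/2.
\]
Hence, if $|\lambda_i|\ge\max\{|\lambda_j|,\tau\}$, then \eqref{eq:entry} and \eqref{eq:w} give
\[
w_{ij}[N]_{ij}^2\le4w(\lambda_i,0)g_i^2g_j^2/\tau^2.
\]
If both moduli are less than $\tau$, then $w_{ij}\le\kappa\cosh1\le2\kappa$. Summing over all entries,
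\[
\norm N_X\le4\Gamma s/\tau+\sqrt{2\kappa}\norm N.
\]
Also $\norm{G-\Pc_XG}_X\le\sqrt\kappa\,\Gamma$. Put $E:=X_+-X$ and $\zeta:=\sqrt{2\kappa}\,\delta$. From \eqref{eq:step}, \eqref{eq:clip} and $\alpha\Gamma\le\tau/100$ we obtain
\begin{equation}\label{eq:E}
\norm{E+\alpha G}_X\le0.04\alpha s+\zeta,\qquad e=\norm E_X\le1.04\alpha s+\zeta.
\end{equation}

\emph{Step 4: descent.} By \eqref{eq:hclose} and \eqref{eq:w}, $w_{ij}\ge1/4$ when $\max\{|\lambda_i|,|\lambda_j|\}>\theta$. Therefore
\[
s\ge\tfrac12\big(t_\eta(X)-\eta/40\big)\ge0.48\,t_\eta(X)\ge0.48\eta.
\]
The first bound in \eqref{eq:close} follows from \eqref{eq:hclose}. So $A:=\nabla f(H)$ satisfies $\norm A\le\Gamma$ and $\norm{A-G}\le\eta/20\le s/9$, whence $a\le10s/9$. Use the smoothness of $f$, \eqref{eq:taylor}, \eqref{eq:E}, $L\le\Gamma/\tau$ and $\zeta\le\tau/100$:
\begin{align*}
f(H_+)-f(H)&\le\ip{A,E}_X+4\Gamma e^2/\tau+ae/20\\
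&\le\big(-\tfrac89\alpha s^2+0.05\alpha s^2+1.2\Gamma\zeta\big)+0.09(\alpha s^2+\Gamma\zeta)+0.06(\alpha s^2+\Gamma\zeta)\\
&\le-\tfrac23\alpha s^2+2\Gamma\zeta.
\end{align*}
By \eqref{eq:par}, $\Gamma\zeta\le\mu\delta/8$ and $8r\mu\Gamma=\eta^2/15\le s^2/3$. Combining this with \eqref{eq:count},
\[
d\ge\tfrac13\alpha s^2+\tfrac14\mu\delta.
\]
Moreover $s\norm{H_+-H}\le1.07(1.04\alpha s^2+\Gamma\zeta)\le8d$, and \eqref{eq:test} gives $\chi(H)\le t_\eta(X)+\eta/8\le3s$. This proves \eqref{eq:descent}.

At balanced factors of $H$, \eqref{eq:gradPhi} and \eqref{eq:w} yield
\[
\norm{\nabla\Phi}^2=\sum_{i,j}\big(|h(\lambda_i)|+|h(\lambda_j)|\big)[A]_{ij}^2\le4\norm X_2a^2\le9\norm X_2s^2.
\]
Finally, $\norm{\nabla f(Y)}\le\Gamma$ for $Y\in\{X,X_+\}$ because $L\delta\le\eta$. Hence
\[
|\Vc(Y)-f(Y)|\le\frac{\eta\Gamma}{40L}+\frac{\eta^2}{3200L}+\mu r\delta\le\frac{\eta\Gamma}{30L}.
\]
This completes the proof. \Eproof

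\subsection{The proof of Theorem \ref{th:main}: Global convergence}
Let $\eta_k,\Gamma_k,\mu_k,\delta_k$ be the parameters used in step $k$. For a clipped step, take $d_k,s_k,H_k,H_k^+$ from Lemma \ref{le:descent}. For a linesearch step, put
\[
d_k:=f(X_k)-f(X_{k+1}),\quad s_k:=\gamma(X_k)>\eta_k,\quad H_k:=X_k,\quad H_k^+:=X_{k+1}.
\]
Then $d_k\ge\alpha_ks_k^2/4$, $\alpha_k\ge\delta_k/\Gamma_k$ and $\norm{H_k^+-H_k}\le2\alpha_ks_k$. So \eqref{eq:descent} holds for both kinds of step.

A stage consists of one run of linesearch steps and one run of clipped steps, either of which may be empty. The $d_k$ telescope along each run. By \eqref{eq:close}, replacing $\Vc$ by $f$ at the two ends of a clipped run costs at most $\eta\Gamma/(15L)$. Distinct stages have distinct pairs $(\eta,\Gamma)$, and each coordinate ranges over a geometric sequence of ratio $2$. Thus, for $k<k'$,
\begin{equation}\label{eq:sum}
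f(X_{k'})+\sum_{i=k}^{k'-1}d_i\le f(X_k)+\frac{\eta_k\Gamma_{k'-1}}{3L}.
\end{equation}
If $\{X_k\}$ is bounded, so is $\{\Gamma_k\}$. If $f$ is bounded below, let $g:=\sqrt{2L\Delta}$. The inequality $\norm{\nabla f}^2\le2L(f-\inf f)$ and \eqref{eq:sum} give $\eta_k\le g$ and $\norm{\nabla f(X_k)}^2\le g^2+g\Gamma_{k-1}$. A value $\Gamma$ can then be doubled only if $\Gamma<g+\sqrt{g^2+g\Gamma}$, that is, only if $\Gamma<3g$. Consequently
\begin{equation}\label{eq:budget}
\Gamma_k\le6g,\qquad\sum_kd_k\le5\Delta.
\end{equation}
In both cases $\Gamma_k$ is eventually constant and $\sum_kd_k<\infty$. Since $d_k\ge\mu_k\delta_k/4$, every stage is finite and $\eta_k\to0$.

(a) By \eqref{eq:sum}, $\limsup f(X_k)\le\liminf f(X_k)$, so $f(X_k)$ has a finite limit. By \eqref{eq:descent},
\[
\chi(H_i)^2-\chi(H_i^+)^2\le2L\chi(H_i)\norm{H_i^+-H_i}\le48Ld_i.
\]
For large $k$, the stage containing step $k$ ends at a point where $\eta_k$ is halved. There $\chi\le1.1\eta_k$ by \eqref{eq:test}. Sum the last display over the at most two runs leading from $X_k$ to that point, and use \eqref{eq:close}:
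\[
\chi(X_k)\le2\eta_k+2\Big(48L\sum_{i\ge k}d_i\Big)^{1/2}\to0.
\]
The remaining assertions follow from the continuity of $\chi$ and of the middle expression in \eqref{eq:gradPhi}.

(b) Suppose that $\chi(X_k)>\varepsilon$ for all $k<K$, where $K\geq1$. The initial tolerance exceeds $\varepsilon$. By \eqref{eq:test}, a tolerance $\eta$ is halved at one of these points only if $1.1\eta>\varepsilon$. So $\eta_k\ge\varepsilon/3$ for $k<K$. By \eqref{eq:par} and \eqref{eq:budget}, with an absolute constant $c>0$,
\[
5\Delta\ge\sum_{k<K}\frac{\mu_k\delta_k}4\ge\frac{cK\omega\varepsilon^3}{r^{3/2}Lg\log(2+\nu)}.
\]
This is the asserted bound.

(c) We adapt the length argument of \cite{AMA}. Below, $C$ denotes constants independent of $k$ and of the stage. The \L ojasiewicz inequality for $C^1$ analytic or semialgebraic functions \cite{BDL}, together with compactness, gives $\vartheta\in[1/2,1)$ such that
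\begin{equation}\label{eq:loj}
|\Phi-f_\infty|^\vartheta\le C\norm{\nabla\Phi}
\end{equation}
at all points of a given bounded set where $|\Phi-f_\infty|$ is small enough.

Consider a late stage with tolerance $\eta$ and first point $X$. Then $t_{2\eta}(X)\le2\eta$. So $Y:=X^{>2\theta}$ satisfies $\gamma(Y)\le3\eta$ and $\norm{X-Y}\le\eta/L$. By \eqref{eq:gradPhi} and \eqref{eq:loj}, $|f(X)-f_\infty|\le C\eta$. Apply \eqref{eq:sum} from $X$ to $X_k$, and from $X_k$ with $k'\to\infty$. This gives $|f(X_k)-f_\infty|\le C\eta$ throughout the stage, including its endpoint.

Let $v_k:=f(X_k)-f_\infty$ for a linesearch step and $v_k:=\Vc(X_k)-f_\infty$ for a clipped step. Within a run, the intervals $[v_k-d_k,v_k]$ have disjoint interiors and lie in $[-C\eta,C\eta]$. Apply \eqref{eq:loj} at balanced factors of $H_k$, where $\norm{\nabla\Phi}\le Cs_k$. Since $\mu\Psi\le C\eta^2\le Cs_k^2$ and $s_k$ is bounded, we get $|v_k|^\vartheta\le Cs_k$.

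Put $l_k:=\norm{H_k^+-H_k}$. For both kinds of step $l_k\le Cs_k$. Hence \eqref{eq:descent} gives
\[
l_k|v_k|^\vartheta\le Cd_k\qquad\text{and}\qquad l_k\le Cd_k^{1/2}\le Cd_k^{1-\vartheta}.
\]
It follows that
\[
l_k\le\frac{Cd_k}{(|v_k|+d_k)^\vartheta}\le C\int_{v_k-d_k}^{v_k}|v|^{-\vartheta}\,dv.
\]
Sum over the two runs and use \eqref{eq:close}. The iterates of the stage, including its endpoint, form a set of diameter at most $C\eta^{1-\vartheta}$. These bounds are summable over the stages, so $\{X_k\}$ is a Cauchy sequence.

(d) Let $\sigma_{\min}(X_k)\ge\underline\sigma>0$, let $\Gamma$ be the final value of $\Gamma_k$, and write $\gamma=\gamma(X_k)$. Lemma \ref{le:dir} gives $\norm{N_k}\le\gamma^2/(2\underline\sigma)$. For $\alpha\le\underline\alpha:=\min\{1/(4L),\underline\sigma/(2\Gamma)\}$ we get $\alpha\norm{N_k}\le\gamma$ and
\[
f(X_k(\alpha))-f(X_k)\le-\alpha\gamma^2+\alpha^2\Gamma\norm{N_k}+2L\alpha^2\gamma^2\le-\tfrac14\alpha\gamma^2.
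\]
In stages with $\delta_k/\Gamma\le\underline\alpha/2$, the linesearch therefore never fails and $d_k\ge\underline\alpha\gamma(X_k)^2/8$. This proves the first claim. Under the additional hypothesis, $f(X_k)-f_\infty$ decreases geometrically. Then $\gamma(X_k)$ and $\norm{X_{k+1}-X_k}\le2\gamma(X_k)/L$ are bounded by geometric sequences. \Eproof

\subsection{The proof of Theorem \ref{th:lower}: Lower bound}
Let $\beta:=20\varepsilon\le10^{-3}$ and $f(X):=F(X_{11},X_{22})$, where
\[
F(x,y):=\tfrac12(3-\beta x)^2+\tfrac12(1+y)^2+\tfrac14\tanh y\,\sin x.
\]
The Hessian has norm at most $2$, and $F\ge-1/4$. Start from $U_0=V_0=\diag(\sqrt\pi,1)$, so that $\Delta\le7$. The iterates $\diag(x,y)$ follow \eqref{eq:diag}, with $y>0$ and $\alpha\le1$. We consider them until $x$ first exceeds $1/\beta$. For $\pi\le x\le1/\beta$,
\[
F_x-\tfrac14\tanh y\cos x\in[-3\beta,-2\beta],\qquad F_y-y\in[\tfrac34,\tfrac54].
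\]
Thus $x_+-x=-\xi\alpha F_x$ with $\xi\in[0.9,1.1]$, and $|x_+-x|\le0.3$. As $F_x<0$ on $[\pi,3\pi/2]$, the bound $x\ge\pi$ persists.

\emph{None of these iterates is $\varepsilon$-stationary.} Let $\norm{Y-X}\le\beta/20$. If $Y$ has rank two, then $\gamma(Y)=\norm{\nabla f(Y)}\ge1/2$. Otherwise $y\le\beta/20$ and $Y=\sigma uv^\top$ with unit vectors $u,v$, where $\sigma\ge3$, $u_1v_1\ge0.9$ and $|u_2v_2|\le\beta/30$. In this case $|F_x|\ge\beta$ and $F_y\le2$ at $X$, so
\[
\gamma(Y)\ge|u^\top\nabla f(Y)v|\ge0.9\beta-\beta/15-\beta/10\ge\beta/2.
\]
Hence $\chi(X)\ge\beta/10>\varepsilon$.

\emph{Progress is slow.} Put $\bar y:=\min\{y,1\}$ and $\Theta:=x-\bar y^2/120$. Note that $\tanh y\ge3\bar y/4$. We claim that a step with $\cos x\ge1/2$ increases $\Theta$ by at most $C\beta^2$, for an absolute constant $C$.

If $\tanh y\ge48\beta$, then $F_x\ge\frac1{16}\tanh y$, so $x_+-x\le-\frac3{80}\alpha\bar y$. Also $y_+\ge(1-\alpha)y-\frac54\alpha$, whence $\bar y_+\ge\bar y-\frac94\alpha$. Thus $(\bar y^2-\bar y_+^2)/120\le\frac3{80}\alpha\bar y$ and $\Theta_+\le\Theta$.

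Otherwise $y<64\beta$ and
\[
\Theta_+-\Theta\le4\alpha\beta+(y^2-\bar y_+^2)/120.
\]
For $\alpha\le8y$ this is at most $C\beta^2$. For $\alpha>8y$, \eqref{eq:diag} gives $y_+\ge\alpha^2/(16y)\ge\alpha/2$, and $4\alpha\beta-\alpha^2/480\le1920\beta^2$. The claim follows.

The range $[\pi,1/\beta]$ contains at least $1/(10\beta)$ disjoint intervals $[2\pi j-1,2\pi j+1]$, on which $\cos x\ge1/2$. Passing one of them requires a string of consecutive steps that all start inside it and together advance $x$ by at least $1.7$. These steps increase $\Theta$ by at least $1$, so there are at least $1/(C\beta^2)$ of them. In total, at least $1/(10C\beta^3)$ steps are needed. \Eproof

\subsection{The proof of Theorem \ref{th:admm}: Global convergence of ADMM-GN}
Let $\Lambda_k^*:=\nabla\phi(R_k)$, $e_k:=\norm{\Lambda_k-\Lambda_k^*}$ and $\xi:=L_\phi\norm\Ac\delta$. Within a stage, $\norm{\Lambda_{k+1}^*-\Lambda_k^*}\le\xi$ and $\Lambda_{k+1}=\nabla\phi(W_{k+1})$. Cocoercivity of $\nabla\phi$ gives
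\[
e_{k+1}^2/L_\phi\le\ip{\Lambda_{k+1}-\Lambda_{k+1}^*,W_{k+1}-R_{k+1}}=\rho^{-1}\ip{\Lambda_{k+1}-\Lambda_{k+1}^*,\Lambda_k-\Lambda_{k+1}}.
\]
Hence $(1+\rho/L_\phi)e_{k+1}\le e_k+\xi$. At the start of the stage $e_k=0$ and $G_k=\nabla f(X_k)$. By induction $e_k\le L_\phi\xi/\rho$. At later steps $G_k=\Ac^*(2\Lambda_k-\Lambda_{k-1})$, so
\[
\norm{G_k-\nabla f(X_k)}\le\norm\Ac(2e_k+e_{k-1}+\xi)\le(1+3L_\phi/\rho)L\delta\le\eta/40.
\]
Lemma \ref{le:descent} thus applies to every step, and the proof of Theorem \ref{th:main}\,(a)--(c) is unchanged. \Eproof

\subsection{The proof of Theorem \ref{th:nonsmooth}: Nonsmooth losses}
We use the following special case of \cite[Theorem 3.2]{DDKL}. Let $\mathcal F$ be a map with closed convex values on a closed set $\Mc$, and let $f$ be continuous and bounded below. Let $Y_{j+1}=Y_j+\beta_jZ_j\in\Mc$, where $Y_j$ and $Z_j$ are bounded, $\beta_j>0$, $\sum\beta_j=\infty$ and $\sum\beta_j^2<\infty$. Assume that:
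\begin{itemize}
\item[(H1)] $\dist(Z_j,\mathcal F(\bar X))\to0$ along every subsequence with $Y_j\to\bar X$;
\item[(H2)] $f$ is nonincreasing along every absolutely continuous solution of $\dot z\in\mathcal F(z)$, and is not constant along it if $0\notin\mathcal F(z(0))$;
\item[(H3)] $f$ takes finitely many values on $\mathcal F^{-1}(0)$.
\end{itemize}
Then $f(Y_j)$ converges and all limit points of $\{Y_j\}$ lie in $\mathcal F^{-1}(0)$.

Take $\mathcal F(X):=-\partial f(X)+\ker\Pc_X$, whose zeros are the stationary points. In both cases of the theorem $\norm{G_k}\le\Gamma$; in case (ii) this holds because $\Lambda_k\in\partial\phi(W_k)$ for $k\ge1$, so $\norm{\Lambda_k}\le M$. Let $Y_j:=X_{4rj}$, and let $\beta_j$ be the sum of the $4r$ step-sizes in block $j$. Summing \eqref{eq:count} over the block gives $r\delta_j\ge2r\delta_j-8r\Gamma\beta_j$. Therefore
\[
\frac{\delta_j}{8\Gamma}\le\beta_j\le\frac{4r\delta_j}\Gamma,\qquad\norm{Z_j}\le32r\Gamma.
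\]
The iterates of block $j$ are within $4r\delta_j\to0$ of $Y_j$. It remains to check (H1)--(H3).

\emph{The ADMM residual vanishes.} In case (ii), put $b_k:=\Lambda_k-\Lambda_{k-1}=\rho(R_k-W_k)$. Monotonicity of $\partial\phi$ gives $\ip{b_{k+1},b_{k+1}-b_k}\le\rho\ip{b_{k+1},R_{k+1}-R_k}$. Since $R_{k+1}-R_k\to0$,
\[
\norm{b_{k+1}}^2+\norm{b_{k+1}-b_k}^2\le\norm{b_k}^2+o(1).
\]
Choose a subsequence along which $\norm{b_k}\to\bar b:=\limsup\norm{b_k}$. By induction on $i$, we have $b_{k-i}-b_k\to0$ along it for each fixed $i$. Then $\norm{\Lambda_k-\Lambda_{k-p}}\to p\bar b$, so $p\bar b\le2M$ for every $p$. Hence $b_k\to0$.

\emph{(H1).} Let $Y_j\to\bar X$ along a subsequence, and let $k$ range over the corresponding blocks. Outer semicontinuity of the subdifferential gives $\dist(G_k,\partial f(\bar X))\to0$. In case (ii) we use here that $G_k=\Ac^*(\Lambda_k+b_k)$ and $W_k-R_k\to0$. Write
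\[
Z_j=-\sum_k\frac{\alpha_k}{\beta_j}G_k+\sum_kE_k,\qquad E_k:=\frac{\alpha_k(G_k-\Pc_{X_k}G_k)+\alpha_k^2N_k}{\beta_j},
\]
with sums over block $j$. Then $\norm{E_k}\le8\Gamma$. As $\partial f(\bar X)$ is convex, it suffices to show that $\Pc_{\bar X}E_k\to0$. This is trivial if $\bar X=0$. Otherwise let $\ell:=\sigma_{\min}(\bar X)/2$. The matrices $X_k^{>\ell}$ tend to $\bar X$ and eventually have the same rank, so $\Pc_{X_k^{>\ell}}\to\Pc_{\bar X}$. By Lemma \ref{le:count}, $\norm{\Pc_{X_k^{>\ell}}E_k}\le\sqrt2\alpha_k\Gamma^2/\ell\to0$.

\emph{(H2) and (H3).} Let $z$ be an absolutely continuous arc in $\Mc$. All but countably many times are accumulation points of times at which $z$ has the same rank. Hence $\dot z=\Pc_z\dot z$ almost everywhere. Lipschitz semialgebraic functions obey the chain rule \cite[Theorem 5.8]{DDKL}: almost everywhere, $(f\circ z)'=\ip{G,\dot z}$ for all $G\in\partial f(z)$. So $(f\circ z)'=-\norm{\dot z}^2$ along a solution of $\dot z\in\mathcal F(z)$. If $f\circ z$ is constant, then $z$ is constant and $0\in\mathcal F(z(0))$. This proves (H2).

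The same two facts show that $f$ is constant along arcs of stationary points. The stationary set is semialgebraic, so it has finitely many components, each connected by such arcs. This proves (H3). \Eproof

\subsection{The proof of Corollary \ref{co:sym}: Symmetric case}
If $X\succeq0$ and $G$ is symmetric, we may take $U=V$ in Lemma \ref{le:dir}. Then $S$ is symmetric, $D_U=D_V$, and both $N$ and $X(\alpha)$ are positive semidefinite. This proves the first claim.

For the second, let $X_k\to X_\star$ and $G_\star:=\nabla f(X_\star)$. Stationarity gives $X_\star G_\star=0$. Suppose that $v$ is an eigenvector of $G_\star$ with a negative eigenvalue. Then $X_\star v=0$. Since $\Pc_{X_k}$ is the identity, \eqref{eq:step} gives, for large $k$,
\[
v^\top X_{k+1}v\ge v^\top X_kv-\alpha_kv^\top G_kv>v^\top X_kv>0.
\]
This contradicts $v^\top X_kv\to0$. Hence $G_\star\succeq0$ and $\ip{G_\star,X_\star}=0$, which implies optimality by convexity. \Eproof

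\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005).
\bibitem{AGV} A. Awari, N. Gillis, A. Vandaele, Alternating direction method of multipliers for nonlinear matrix decompositions, arXiv:2512.17473.
\bibitem{Bach} F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4 (2010).
\bibitem{BI} A. Ben-Israel, A Newton-Raphson method for the solution of systems of equations, J. Math. Anal. Appl. 15 (1966).
\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007).
\bibitem{BMN} R. H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Program. 99 (2004).
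\bibitem{CLY} J.-F. Cai, X. Lu, J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020).
\bibitem{DJ} D. Davis, T. Jiang, A linearly convergent Gauss-Newton subgradient method for ill-conditioned problems, arXiv:2212.13278.
\bibitem{DJL} M. D\'iaz, L. Jiang, A. G. Labassi, Preconditioned subgradient method for composite optimization: overparameterization and fast convergence, arXiv:2509.11486.
\bibitem{LKB} E. Levin, J. Kileel, N. Boumal, Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy, arXiv:2107.03877.
\bibitem{LWZ} X. Liu, Z. Wen, Y. Zhang, An efficient Gauss-Newton algorithm for symmetric low-rank product matrix approximations, SIAM J. Optim. 25 (2015).
\bibitem{OA} G. Olikier, P.-A. Absil, Computing Bouligand stationary points efficiently in low-rank optimization, arXiv:2409.12298.
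\bibitem{OGA} G. Olikier, K. A. Gallivan, P.-A. Absil, Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points, arXiv:2201.03962.
\bibitem{OUV} G. Olikier, A. Uschmajew, B. Vandereycken, Gauss--Southwell type descent methods for low-rank matrix optimization, arXiv:2306.00897.
\bibitem{Powell} M. J. D. Powell, A hybrid method for nonlinear equations, in: Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, 1970.
\bibitem{SU} R. Schneider, A. Uschmajew, Convergence results for projected line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality, SIAM J. Optim. 25 (2015).
\bibitem{TMC} T. Tong, C. Ma, Y. Chi, Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent, J. Mach. Learn. Res. 22 (2021).
\bibitem{TD} Q. Tran-Dinh, Extended Gauss-Newton and ADMM-Gauss-Newton algorithms for low-rank matrix optimization, arXiv:1606.03358.
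\bibitem{WCXY} X. Wu, J.-F. Cai, Z. Xu, Z. Yang, Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery, arXiv:2611.01542.
\bibitem{YG} N. Yudin, A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
\bibitem{ZFZ} G. Zhang, S. Fattahi, R. Y. Zhang, Preconditioned gradient descent for overparameterized nonconvex Burer--Monteiro factorization with global optimality certification, J. Mach. Learn. Res. 24 (2023).
\bibitem{ZN} P. Zilber, B. Nadler, GNMR: a provable one-line algorithm for low rank matrix recovery, SIAM J. Math. Data Sci. 4 (2022).
\end{thebibliography}
\end{document}
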